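# Limits of Side-Information Regularization for Linear Classification Under Label Noise

Claude

*Autonomous unpublished manuscript*

***Abstract*— One way to protect a linear classifier against wrong labels is to compute its regularizer from the example features, as the LNSI method of Wei *et al.* does. This article determines how much any such regularizer can achieve. We consider $c$ classes separated with margin $\gamma$, symmetric label noise of rate $\rho$, and one optimization problem whose loss is shared by all examples. The loss and regularizer may depend arbitrarily on the features, their distribution, and the noise rate, but not on the observed labels. For fixed $c$, noise rates bounded away from zero, and small $\gamma$ and $\varepsilon$, reaching error $\varepsilon$ requires $\Omega(1/(\tau\gamma\varepsilon)^2)$ examples already in dimension $3(c-1)$, where $\tau=1-\rho c/(c-1)$. This holds for every convex loss of the centered scores with every convex regularizer. For the LNSI loss with its box constraint, and for cross entropy, it holds with every regularizer, convex or not. A matching upper bound shows that the order is exact. We also show that the shared loss is essential. For two classes and fixed dimension $d$, accuracy, and noise rate, feature-dependent weights on the rows of the LNSI error matrix, together with a convex regularizer, reduce the sample size to $O(\ln^d(1/\gamma))$.**

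***Index Terms*— Classification, convex surrogate, label noise, lower bound, sample complexity, side information.**

## I. Introduction

When some training labels are wrong, the features are the part of the data that can still be trusted. It is therefore natural to let them shape the training objective. Wei *et al.* [1] follow this idea in "label noise handling via side information" (LNSI). They write the observed label matrix as $XZ+E$, penalize the row norms of $E$, and regularize $Z$ by matrix norms, a graph Laplacian, and a box constraint on $XZ$.

Several negative results are known for convex losses under noise [3], [7]–[10]. They fix the loss first and then choose a distribution that defeats it. This leaves room for a method that studies the unlabeled data before choosing its objective. Indeed, suitably corrected convex losses are consistent under symmetric noise [4], [6]. The remaining question is quantitative: how many noisy labels does the best feature-dependent regularizer need?

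This article answers that question and identifies a modification of LNSI that does much better. Let $\gamma$ be the margin, $\varepsilon$ the desired error, and $\tau$ the gap between the probabilities of observing the correct label and a given wrong label. The results are as follows.

1) *Lower bound (Theorem 4).* Fix the number of classes $c$ and a positive lower bound on the noise rate. For small $\gamma$ and $\varepsilon$, there is one feature distribution in dimension $3(c-1)$ on which $\Omega(1/(\tau\gamma\varepsilon)^2)$ examples are necessary. The distribution is revealed before the objective is chosen. The bound covers all convex programs on centered scores with a shared loss. It also covers LNSI with its regularizers replaced by any function at all.

2) *Tightness (Theorem 5).* If the noise rate is known, the LNSI loss with a suitable convex regularizer needs only $O(c/(\tau\gamma\varepsilon)^2)$ examples. This follows from known techniques and is included to establish the exact order.

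3) *Example weights (Theorem 7).* For two classes, let the side information also weight the rows of $E$. With $d$, $\varepsilon$, and the noise rate fixed, $O(\ln^d(1/\gamma))$ examples then suffice for a single convex program.

For two classes in dimension three, the dependence on the margin thus falls from $\Theta(\gamma^{-2})$ to $O(\ln^3(1/\gamma))$ when example weights are allowed. The lower bound concerns one program chosen without looking at the labels. It does not cover iterated procedures or selection among programs by labeled validation data.

## II. Related Work

This section reviews the closest results on label noise and on the use of features as side information.

### A. Label Noise Handling

Random classification noise was introduced by Angluin and Laird [2]. Long and Servedio [3] showed that it defeats every convex potential, using small-margin examples whose large components cancel. Our construction uses this device as well. Their theorem does not apply to the corrected losses of [4] and [6] or to the unhinged loss of [5]. The unhinged loss over a Euclidean ball can nevertheless fail on separable data [7].

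The closest lower bound is that of Long and Servedio [8], who showed that convex proxies tolerate malicious noise only at rate $O(\varepsilon\gamma)$. Related bounds hold for agnostic noise [9] and Massart noise [10]. In Theorem 4 the noise is exactly symmetric, its rate is known, and the objective may be tailored to the feature distribution. The perturbation that defeats the program is the sampling fluctuation of the labels.

Diakonikolas *et al.* [11] gave an efficient binary learner with $\widetilde O(\gamma^{-2}\varepsilon^{-2})$ examples. For efficient statistical query algorithms in high dimension, they proved a lower bound corresponding to roughly $\gamma^{-1/2}\varepsilon^{-2}$ examples. Theorem 4 concerns a different class of algorithms and does not imply computational hardness. For its class, it gives the full order $\gamma^{-2}\varepsilon^{-2}$ in constant dimension. To our knowledge, no earlier sample lower bound for symmetric noise allows arbitrary feature-dependent regularizers.

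### B. Side Information

LNSI builds on matrix completion with side information [12] and uses a regularizer of the kind studied in manifold learning [13]. Loss factorization [6] provides another source of feature-dependent regularizers, since the label-free part of a loss can be computed from unlabeled data. A recent use of this observation appears in [14].

Rescaling examples according to their features is central to Forster decomposition [15], where it removes the dependence of the sample size on bit complexity within an algorithm that has many rounds. Theorem 7 uses one set of weights and one convex program. Its regularizer comes from Afriat's construction in revealed preference theory [16].

## III. Preliminaries

Features are drawn independently from a distribution on the unit ball of $\mathbb R^d$ and form the rows of $X$. A matrix $Z\in\mathbb R^{d\times c}$ predicts the index of the largest entry of $x^\top Z$, with ties going to the smallest index. True labels come from a target $Z^*$ with $\|Z^*\|_F\le1$. The target has *margin* $\gamma\in(0,1]$ if its largest score exceeds all others by at least $\gamma$ almost surely. The *error* of $Z$ is its probability of disagreeing with the target on a fresh example.

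Independently with probability $\rho<1-1/c$, each label is replaced by a uniformly random wrong label. This is the independent version of the noise used in the experiments of [1]. Given the true label $y$, the observed label $\tilde y$ has distribution

$$\pi_y=\tau e_y+\beta\mathbf 1,\qquad \beta=\frac{\rho}{c-1},\qquad \tau=1-c\beta. \tag{1}$$

The expected noisy 0–1 error is an increasing affine function of the true error. For fixed $d$ and $c$, minimizing the 0–1 training error therefore needs a number of examples that does not depend on $\gamma$.

Let $Y_y=2e_y-\mathbf 1$. After $E$ is eliminated, LNSI solves

$$\min_{Z:\ XZ\in[-1,1]^{n\times c}}\ \lambda_3\sum_{i=1}^n\|Y_{\tilde y_i}-x_i^\top Z\|+\|Z\|_*+\lambda_1\|Z\|_F^2+\lambda_2\operatorname{tr}\big((XZ)^\top L_XXZ\big), \tag{2}$$

where $L_X$ is a graph Laplacian and $\|\cdot\|$ is the Euclidean norm. We write $H=\{t\in\mathbb R^c:\sum_jt_j=0\}$ and let $t^\circ$ be the projection of $t$ onto $H$. For linear maps, $\|\cdot\|$ is the operator norm.

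## IV. The Model and the Hard Distribution

Section IV-A defines the class of methods, and Section IV-B constructs the distribution used in the lower bound.

### A. Model

A *side-information program* minimizes

$$F(Z)=\frac1n\sum_{i=1}^n\ell(\tilde y_i,x_i^\top Z)+R(Z). \tag{3}$$

The loss $\ell$ is finite, and $R$ takes values in $\mathbb R\cup\{+\infty\}$. Both may depend on $X$, the feature distribution, $\rho$, $\gamma$, $\varepsilon$, and an independent random seed. Neither may depend on the labels. The program *succeeds* if a finite minimum is attained and every minimizer has error at most $\varepsilon$.

We require the pair $(\ell,R)$ to be of one of two types.

*Type A.* The regularizer is convex, and each $\ell(y,t)$ is a convex function of $t^\circ$.

*Type B.* The regularizer is arbitrary, and there is $L>0$ such that

$$L|t_y-t_j|\le|\ell(y,t)-\ell(j,t)|\le2cL|t_y-t_j| \tag{4}$$

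for all classes $y,j$ and all training scores $t=x_i^\top Z$ with $R(Z)<\infty$.

Type A includes every convex program with the constraint $Z\mathbf 1=0$. In particular, it includes every convex binary program with a single score, through $Z=(w,-w)$.

Type B includes cross entropy, the squared loss, the one-versus-rest logistic loss, the unhinged loss, and their unbiased corrections. For each of these, $\ell(y,t)-\ell(j,t)$ is a constant multiple of $t_j-t_y$. It also includes LNSI, because

$$\|Y_y-t\|-\|Y_j-t\|=\frac{4(t_j-t_y)}{\|Y_y-t\|+\|Y_j-t\|}$$

and the denominator lies in $[2\sqrt2,4\sqrt c]$ on the box. Thus (2), its integer version in [1], and all variants with other regularizers are of Type B.

### B. Hard Distribution

Call a finite subset of $H$ *admissible* if it is closed under negation and consists of unit vectors with pairwise distinct coordinates. Let $y(a)$ be the index of the largest coordinate of $a$. For a linear map $U:H\to H$, put $\alpha(U)=\operatorname{tr}(U)/(c-1)$.

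*Lemma 1:* For every $\kappa>0$, there is an admissible set $\mathcal A$ such that every $U$ in the convex cone

$$\mathcal K=\{U:\ (Ua)_{y(a)}=\max_j(Ua)_j\ \text{ for all }a\in\mathcal A\}$$

satisfies $\|U-\alpha(U)I\|\le\kappa\alpha(U)$.

*Proof:* Suppose first that $U$ satisfies the displayed condition for every $a\in H$ with distinct coordinates. We claim that $U$ is a nonnegative multiple of $I$. This is immediate for $c=2$.

For $c\ge3$, continuity gives $(Ua)_i=(Ua)_j$ whenever $a_i=a_j$ exceeds the other coordinates. Such vectors form a relatively open subset of the hyperplane $a_i=a_j$ in $H$. Hence every $e_i-e_j$ is an eigenvector of $U^\top$. The relation $(e_i-e_j)+(e_j-e_l)=e_i-e_l$ forces all the eigenvalues to coincide. The common value must be nonnegative, which proves the claim.

The maps with $\|U\|=1$ and $\|U-\alpha(U)I\|\ge\kappa\alpha(U)$ form a compact set. By the claim, each of them violates the condition for some $a$, and violation is an open condition on $U$. Take a finite subcover and close the resulting set of vectors under negation. □

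Fix a lower bound $\rho_0>0$ on the noise rate. Choose an admissible set $\mathcal A_0$ with $\max_{a\in\mathcal A_0}\langle a,u\rangle\ge\|u\|/2$ for all $u\in H$. Define

$$m=|\mathcal A_0|,\quad \beta_0=\frac{\rho_0}{c-1},\quad K=3c+2+\frac{192m}{\beta_0},\quad b=\frac{\rho_0}{8m\sqrt c},\quad \kappa=\frac b{4K}. \tag{5}$$

In particular, $\kappa\le\beta_0/(768m)$. Take $\mathcal A$ from Lemma 1 for this $\kappa$. Let $g>0$ be the least gap between two coordinates of a vector in $\mathcal A_0\cup\mathcal A$, and put $\eta=4\sqrt c\,\gamma/(\kappa g)$. We assume that $\gamma$ is small enough that $\eta\le\kappa$.

The feature space is $\mathbb R^3\otimes H$, padded with zeros if $d>3(c-1)$. The support has two kinds of points.

1) The *anchors* are $e_1\otimes a$ and $e_2\otimes a$, for $a\in\mathcal A_0$.

2) The *probes* are $(\eta p_1,\eta p_2,\pm\tfrac12)\otimes a$, for $a\in\mathcal A$ and $p\in\{(\kappa,\pm1),(\pm1,\kappa)\}$.

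Each probe has mass $2\varepsilon$, and the anchors share the remaining mass equally. We assume that $\varepsilon$ is small enough that each anchor also has mass greater than $\varepsilon$. Error at most $\varepsilon$ then means that the whole support is classified correctly.

Let $w^1=(1,\kappa/2,0)$ and $w^2=(\kappa/2,1,0)$. For $k\in\{1,2\}$ and $s\in\{+,-\}$, the target $h_k^s$ gives the point $\xi\otimes a$ the scores $s\langle w^k,\xi\rangle a$. Its Frobenius norm is at most $2\sqrt c$, and $|\langle w^k,\xi\rangle|\ge\eta\kappa/2$ on the support. After normalization, it therefore has margin at least $\gamma$.

The targets $h_1^+$ and $h_2^+$ agree on every anchor. They disagree on the probes with $p=(\kappa,-1)$. We call the anchors $e_k\otimes a$ *active* for $h_k^\pm$. The probes determine the shape of every correct classifier, although not its scale.

*Lemma 2:* If $Z$ agrees with $h_k^s$ on the support, then there is $\alpha>0$ such that:

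1) $\|((e_k\otimes a)^\top Z)^\circ-s\alpha a\|\le\kappa\alpha$ at the active anchors;

2) $\|(x^\top Z)^\circ\|\le2\kappa\alpha$ at the other anchors;

3) $\|(x^\top Z)^\circ\|\le2\eta\alpha\le2\kappa\alpha$ at the probes.

*Proof:* Define $U_1,U_2,U_3:H\to H$ by $((\xi\otimes a)^\top Z)^\circ=\sum_l\xi_lU_la$. Since $\mathcal A=-\mathcal A$, correctness on the probes $\xi\otimes\mathcal A$ implies that $\operatorname{sign}(s\langle w^k,\xi\rangle)\sum_l\xi_lU_l\in\mathcal K$. By symmetry, it suffices to treat $k=1$ and $s=+$.

If $U+V$ and $U-V$ lie in $\mathcal K$, then so does $U$. In that case, Lemma 1 also gives

$$\|V\|\le\tfrac12\big(\|U+V\|+\|U-V\|\big)\le2\alpha(U). \tag{6}$$

The probes with $p=(\kappa,\pm1)$ show that $\eta(\kappa U_1\pm U_2)\pm U_3/2\in\mathcal K$ for all four choices of signs. Hence $\kappa U_1\pm U_2\in\mathcal K$ and $U_1\in\mathcal K$. With $\alpha=\alpha(U_1)$, Lemma 1 and (6) yield

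$$\|U_1-\alpha I\|\le\kappa\alpha,\qquad\|U_2\|\le2\kappa\alpha,\qquad\|U_3/2\|\le2\eta\,\alpha(\kappa U_1+U_2)\le4\eta\kappa\alpha.$$

These bounds give 1) and 2). A centered probe score has norm at most $(1+7\kappa)\eta\alpha$, which gives 3). If $\alpha$ were zero, $Z$ would predict one class everywhere, whereas the target does not. □

## V. Theoretical Analyses

We first prove the lower bound, then state the matching upper bound, and finally study example weights.

### A. Lower Bound

*1) Preliminaries:* Let $n_x$ be the number of copies of the support point $x$ in the sample. Let $N_x\in\mathbb Z^c$ count its observed labels. Given $X$ and the seed, the objective depends on the labels only through the array $N=(N_x)$.

Write $\mu^0$ for the uniform distribution on the $2m$ anchors. We use the conditions

$$\sum_x\Big|\frac{n_x}n-\mu^0_x\Big|\le\kappa \tag{7}$$

and, for a target $h$,

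$$\Big\|\frac{N_x}{n_x}-\pi_{h(x)}\Big\|_1\le\kappa\quad\text{at every anchor }x. \tag{8}$$

The sensitivity of the loss to the label is measured by

$$\operatorname{osc}(t)=\max_{y,j}\big(\ell(y,t)-\ell(j,t)\big).$$

A general convex loss could have very different sensitivities at different scales. For instance, it could be steep at the probes and independent of the label at the anchors. The next lemma shows that this is incompatible with learning both a target and its negative.

*Lemma 3:* Let $\rho\ge\rho_0$. Fix $X$ satisfying (7) and a pair $(\ell,R)$ of Type A or B. After a normalization that preserves all minimizers, there is $L\ge0$ with the following property.

Let $k\in\{1,2\}$. Suppose that, for each of $h_k^+$ and $h_k^-$, the program succeeds on some array satisfying (8). Let $Z$ be a minimizer for any such array of $h_k^+$, and take $\alpha$ from Lemma 2. Then

$$\operatorname{osc}(x^\top Z)\le KL\,\|(x^\top Z)^\circ\| \tag{9}$$

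at every training point that is not an active anchor, and

$$\operatorname{osc}(z^\top Z)\ge bL\alpha \tag{10}$$

at some active anchor $z$.

*Proof:* For Type B, (4) gives $L\|t^\circ\|/\sqrt c\le\operatorname{osc}(t)\le3cL\|t^\circ\|$ at the training scores. Every anchor occurs in the sample by (7). Both claims follow from Lemma 2.

For Type A, we regard all scores as elements of $H$. Subtract constants so that $\ell(y,0)=0$, and choose subgradients $g_y\in H$ of $\ell(y,\cdot)$ at zero. By moving a common linear term from the loss into $R$, we may assume that $\sum_yg_y=0$. Put

$$L=\max_y\|g_y\|,\qquad Q(t)=\sum_y\big(\ell(y,t)-\langle g_y,t\rangle\big),\qquad P=\frac1{2m}\sum_{a\in\mathcal A_0}\max_y\langle g_y,a\rangle.$$

Each summand of $Q$ is convex, nonnegative, and zero at zero. Each summand of $P$ is nonnegative, and at least one is at least $L/2$. Hence

$$\frac L{4m}\le P\le\frac L2. \tag{11}$$

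Let $\bar Q$ be the maximum of $Q$ over the scores that $Z$ gives the active anchors. By Lemma 2 and the choice of $\mathcal A_0$, the convex hull of these scores contains the ball of radius $\alpha/4$ about zero. Convexity gives

$$Q(t)\le\frac{4\|t\|}{\alpha}\bar Q\qquad\text{for }\|t\|\le\alpha/4. \tag{12}$$

*Step 1: Comparison with the negative target.* Let $Z^-$ be a minimizer for the array of $h_k^-$, and let $\alpha^-$ be its scale. Write $\Lambda$ and $\Lambda^-$ for the loss terms in (3) for the two arrays. Put

$$\theta=\frac{\alpha^-}{\alpha+\alpha^-},\qquad\bar Z=\theta Z+(1-\theta)Z^-.$$

Since $\theta\alpha=(1-\theta)\alpha^-$, the main terms in Lemma 2 cancel. Every score of $\bar Z$ on the support has norm at most $4\kappa\theta\alpha$.

Compare each of $Z$ and $Z^-$ with $\bar Z$ in its own objective, and average the two inequalities with weights $\theta$ and $1-\theta$. Convexity of $R$ removes the regularizer. Using (12), we obtain

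$$\theta\Lambda(Z)+(1-\theta)\Lambda^-(Z^-)\le\theta\Lambda(\bar Z)+(1-\theta)\Lambda^-(\bar Z)\le\theta\kappa\,(4L\alpha+16\bar Q). \tag{13}$$

Next, bound $\Lambda^-(Z^-)/\alpha^-$ from below by replacing each loss by its tangent at zero. Three further replacements simplify the result.

- Replacing the normalized scores by $-a$ at the active anchors and by zero elsewhere costs at most $2\kappa L$.
- Replacing the empirical masses by $\mu^0$ costs at most $\kappa L$, by (7).
- Replacing the label frequencies by (1) costs at most $\kappa L$, by (8).

Since $\sum_yg_y=0$, this gives

$$\frac{\Lambda^-(Z^-)}{\alpha^-}\ge\frac\tau{2m}\sum_{a\in\mathcal A_0}\langle g_{y(-a)},-a\rangle-4\kappa L\ge-\tau P-4\kappa L.$$

Dividing (13) by $\theta\alpha$ now yields

$$\frac{\Lambda(Z)}\alpha\le\tau P+8\kappa L+\frac{16\kappa\bar Q}\alpha. \tag{14}$$

*Step 2: Proof of (9).* Each anchor has empirical mass at least $1/(4m)$, and each label has frequency at least $\beta_0/2$ there. All scores of $Z$ have norm at most $2\alpha$. Therefore

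$$\Lambda(Z)\ge-2L\alpha+\frac{\beta_0\bar Q}{8m}.$$

Combine this with (11), (14), and $16\kappa\le\beta_0/(16m)$ to get

$$\bar Q\le\frac{48m}{\beta_0}L\alpha. \tag{15}$$

Since $\operatorname{osc}(t)\le2L\|t\|+Q(t)$, inequalities (12) and (15) prove (9).

*Step 3: Proof of (10).* Let $\Gamma$ be the maximum of $\operatorname{osc}$ over the scores of the active anchors. At such a score $t$, every label has loss at least

$$\max_y\ell(y,t)-\Gamma\ge\max_y\langle g_y,t\rangle-\Gamma.$$

At the other points, the loss is at least $-2\kappa L\alpha$. Replacing scores and masses as in Step 1 gives

$$\frac{\Lambda(Z)}\alpha\ge P-3\kappa L-\frac\Gamma\alpha.$$

Now use (11), (14), (15), and $1-\tau\ge\rho_0$. By (5),

$$\frac\Gamma\alpha\ge(1-\tau)P-\kappa\Big(11+\frac{768m}{\beta_0}\Big)L\ge\Big(\frac{\rho_0}{4m}-4K\kappa\Big)L\ge bL.\qquad\square$$

*2) Lower Bound for All Regularizers:* Lemma 3 allows a direct comparison of signal and noise. Switching from $h_1^+$ to $h_2^+$ changes the expected objective by $O(\tau\gamma\varepsilon L\alpha)$. Ordinary fluctuations in the anchor labels can change it by order $L\alpha/\sqrt n$.

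*Theorem 4:* Let $c\ge2$ and $0<\rho_0<1-1/c$. There are $\gamma_0,\varepsilon_0,C_0>0$, depending only on $c$ and $\rho_0$, such that the following holds. Let $d\ge3(c-1)$, $\gamma\le\gamma_0$, $\varepsilon\le\varepsilon_0$, and $\rho_0\le\rho<1-1/c$. If

$$n\le\frac{C_0}{(\tau\gamma\varepsilon)^2},$$

then, on the distribution of Section IV-B, every side-information program of Type A or B fails with probability greater than $1/5$ for at least one of the four targets $h_k^\pm$.

*Proof:* All implied constants depend only on $c$ and $\rho_0$. Suppose that each target is learned with probability at least $4/5$.

*Step 1: Fixing the features.* Let $q=16|\mathcal A|\varepsilon$ be the total probe mass. If $nq\le1/2$, then with probability at least $1/2$ the sample contains no probe. On this event, $h_1^+$ and $h_2^+$ generate the same data, and no output is correct for both. Their success probabilities would sum to at most $3/2$, a contradiction.

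Thus $nq>1/2$. By decreasing $\varepsilon_0$, we may assume that $n$ exceeds any given constant.

Let $n_{\rm p}$ be the number of probe examples. By Markov's inequality and the law of large numbers, with probability at least $0.99$ both (7) and $n_{\rm p}\le200qn$ hold. We can therefore fix such an $X$, together with a seed, for which the four conditional success probabilities sum to at least $3.16$. Each is then at least $0.16$, and those of $h_1^+$ and $h_2^+$ sum to at least $1.16$.

Call an array *regular* for $h$ if

$$\sum_{x\text{ anchor}}\|N_x-n_x\pi_{h(x)}\|_1\le C_1\sqrt n,\qquad\sum_{x\text{ probe}}\|N_x-n_x\pi_{h(x)}\|_1\le C_1\sqrt{n_{\rm p}}. \tag{16}$$

We have $\mathbb E\|N_x-n_x\pi_{h(x)}\|_1\le\sqrt{cn_x}$, and the support has constant size. For a suitable constant $C_1$, regularity thus has probability at least $0.99$. It implies (8) because $n$ is large. Each of the four targets has a regular array on which the program succeeds, so Lemma 3 applies.

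*Step 2: Finding two opposed arrays.* The anchor counts have the same distribution under $h_1^+$ and $h_2^+$. Let $\mathcal G$ be the set of anchor arrays that extend to a regular successful array for each of these two targets. The two extensions may differ on the probes. The probability of $\mathcal G$ is at least $1.16-0.02-1>0.1$.

For each element of $\mathcal G$, fix two such extensions and minimizers $Z,Z'$, with scales $\alpha,\alpha'$. By (10), there are anchors $z\in e_1\otimes\mathcal A_0$ and $z'\in e_2\otimes\mathcal A_0$, and classes $y\ne j$ and $y'\ne j'$, such that

$$\ell(y,z^\top Z)-\ell(j,z^\top Z)\ge bL\alpha,\qquad\ell(y',z'^\top Z')-\ell(j',z'^\top Z')\ge bL\alpha'. \tag{17}$$

There are only constantly many tuples $(z,y,j,z',y',j')$. Hence one tuple is shared by a subset $\mathcal G'\subseteq\mathcal G$ of probability $\Omega(1)$.

Omit one count at each anchor, so that anchor arrays become points of $\mathbb Z^D$ with $D=2m(c-1)$. A multinomial probability is a product of Poisson probabilities divided by the probability of their total. The standard bounds

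$$\max_i\Pr[\operatorname{Poi}(\lambda)=i]\le\lambda^{-1/2},\qquad\Pr[\operatorname{Poi}(n_x)=n_x]\ge\frac1{e\sqrt{n_x}}$$

show that each anchor array has probability $O(n^{-D/2})$. Thus $|\mathcal G'|=\Omega(n^{D/2})$.

Let $v$ be the change in counts obtained by relabeling one copy of $z$ from $y$ to $j$ and one copy of $z'$ from $j'$ to $y'$. This is a nonzero vector with entries in $\{-1,0,1\}$. By (16), $\mathcal G'$ lies in a box of side $O(\sqrt n)$. Only $O(n^{(D-1)/2})$ lattice lines in direction $v$ meet that box. One of these lines contains $\Omega(\sqrt n)$ points of $\mathcal G'$. Consequently,

$$B\in\mathcal G'\quad\text{and}\quad B+rv\in\mathcal G'\quad\text{for some }B\text{ and some }r=\Omega(\sqrt n). \tag{18}$$

*Step 3: Exchanging the minimizers.* Let $N$ and $Z$ be the extension and minimizer attached to $B$ for $h_1^+$. Let $N'$ and $Z'$ be those attached to $B+rv$ for $h_2^+$. The matrix $Z'$ is incorrect for $h_1^+$, so it is not a minimizer for $N$. Hence

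$$F_N(Z)<F_N(Z'),\qquad F_{N'}(Z')\le F_{N'}(Z).$$

The regularizer cancels in $\Delta=n(F_{N'}-F_N)$, and these inequalities give

$$\Delta(Z')<\Delta(Z). \tag{19}$$

Explicitly,

$$\begin{aligned}\Delta(W)={}&r\big[\ell(j,z^\top W)-\ell(y,z^\top W)\big]+r\big[\ell(y',z'^\top W)-\ell(j',z'^\top W)\big]\\&+\sum_{x\text{ probe}}\sum_l(N'_{x,l}-N_{x,l})\,\ell(l,x^\top W).\end{aligned}$$

The entries of each $N'_x-N_x$ sum to zero. By (1) and (16),

$$\sum_{x\text{ probe}}\|N'_x-N_x\|_1\le2\tau n_{\rm p}+2C_1\sqrt{n_{\rm p}}.$$

At $W=Z$, (9) and Lemma 2 therefore bound the absolute value of the probe term by $2KL\eta\alpha(\tau n_{\rm p}+C_1\sqrt{n_{\rm p}})$. The first bracket is at most $-bL\alpha$ by (17). The anchor $z'$ is not active for $h_1^+$, so the second bracket is at most $2K\kappa L\alpha=bL\alpha/2$.

The same estimates apply at $Z'$ with the roles of the two anchors exchanged. Thus

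$$\Delta(Z)\le-L\alpha\,\Xi,\qquad\Delta(Z')\ge L\alpha'\,\Xi,\qquad\Xi=\frac{br}2-2K\eta\big(\tau n_{\rm p}+C_1\sqrt{n_{\rm p}}\big).$$

Since $\eta=O(\gamma)$ and $n_{\rm p}=O(\varepsilon n)$, (18) gives

$$\frac{\Xi}{\sqrt n}\ge\Omega(1)-O(\tau\gamma\varepsilon\sqrt n)-O(\gamma\sqrt\varepsilon).$$

The right-hand side is positive when $C_0$ and $\gamma_0$ are small enough. Then $\Delta(Z)\le0\le\Delta(Z')$, which contradicts (19). □

### B. Matching Upper Bound

The order in Theorem 4 is attained without changing the loss of LNSI.

*Theorem 5:* Given $X$, $\rho$, $\gamma$, and $\varepsilon\in(0,1)$, one can choose a convex regularizer that enforces $Z\mathbf 1=0$ and the box constraint and has the following property. With the loss $\|Y_y-t\|$, program (3) succeeds with probability at least $4/5$ in every dimension and for every target of margin $\gamma$, provided that

$$n\ge\frac{2\cdot10^4\,c}{(\tau\gamma\varepsilon)^2}.$$

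This program is of both Type A and Type B. The proof combines loss correction [4], [6] with the sparsemax loss [18] and is given in the Appendix.

### C. Example Weights

We now take $c=2$ and replace the penalty $\|E\|_{2,1}$ of LNSI by $\|\operatorname{diag}(\omega)E\|_{2,1}$. The resulting program is

$$\min_Z\ \sum_{i=1}^n\omega_i\|Y_{\tilde y_i}-x_i^\top Z\|+R(Z),\qquad\omega_i\ge0. \tag{20}$$

Encode the labels as $\pm1$ and restrict $Z$ to $(w,-w)$ with $\|w\|\le1$. The box constraint then holds automatically, and the loss is $\sqrt2(1-\tilde y_i\langle w,x_i\rangle)$. Up to a constant, (20) becomes

$$\min_w\ R(w)-\langle w,s\rangle,\qquad s=\sqrt2\sum_i\omega_i\tilde y_ix_i. \tag{21}$$

The following version of Afriat's construction [16] gives a condition under which $R$ can realize prescribed output directions.

*Lemma 6:* Let $s_1,\dots,s_T\in\mathbb R^d$, and let $v_1,\dots,v_T$ lie in the unit ball. Suppose that $\langle v_l,s_j-s_l\rangle<0$ whenever $j<l$. Then there is a polyhedral convex $R$, with domain in the unit ball, such that each $R(w)-\langle w,s_l\rangle$ has a unique minimizer, and this minimizer is a positive multiple of $v_l$.

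*Proof:* Define affine functions $f_l(s)=V_l+t_l\langle v_l,s-s_l\rangle$ in increasing order of $l$. Start with $V_1=0$ and $t_1=1$. For $l>1$, put $V_l=1+\max_{j<l}f_j(s_l)$, and choose $t_l>0$ so large that $f_l(s_j)<V_j$ for all $j<l$. Then

$$f_l(s_l)>f_j(s_l)\quad\text{for all }j\ne l.$$

Multiply all the functions by one positive constant so that every $t_l\le1$. Write $f_l(s)=\langle w_l,s\rangle-r_l$, where $w_l=t_lv_l$. Define

$$R(w)=\min\Big\{\sum_l\lambda_lr_l:\ \lambda\ge0,\ \sum_l\lambda_l=1,\ \sum_l\lambda_lw_l=w\Big\}.$$

Minimizing $R(w)-\langle w,s_l\rangle$ amounts to maximizing $\sum_j\lambda_jf_j(s_l)$ over the simplex. The unique maximizer is its $l$th vertex. □

The weights below prevent the two opposed arrays in (18) from arising. They arrange the possible label vectors in an order that satisfies Lemma 6.

*Theorem 7:* Let $c=2$, $d\ge1$, and $\varepsilon,\tau_0\in(0,1)$. There is $C=C(d,\varepsilon,\tau_0)$ with the following property. For every $\gamma\in(0,1]$, there is a randomized rule that computes weights $\omega$ and a convex regularizer $R$ from $X$ alone. For every feature distribution, every target of margin $\gamma$, and every noise rate with $\tau\ge\tau_0$, program (20) succeeds with probability at least $4/5$ whenever

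$$n\ge C\ln^d(4/\gamma).$$

*Proof:* The true label can be written as $y=\operatorname{sign}\langle w^*,x\rangle$, where $\|w^*\|\le1$ and $y\langle w^*,x\rangle\ge\gamma/2$ almost surely.

For an integer $J$, let $k$ be the least odd integer that is at least $2\tau_0^{-2}\ln(100J)$. Put

$$\nu=\frac1{200kJ},\qquad M=e(d+1)\Big(\frac{2e}\nu\Big)^d,\qquad\delta=\frac{2^{-k}}{3k}.$$

Since $\ln M=O(\ln J)$, we can fix $J$ such that $Me^{-\varepsilon J/4}\le1/100$ and $\nu\le\varepsilon/8$. None of these quantities depends on $\gamma$.

*Step 1: Forming groups.* Consider the vectors $v$ in the unit ball with $|\langle v,x_i\rangle|\ge\gamma/2$ for all $i$. They include $w^*$. Choose a maximal subset $\mathcal V$ whose members pairwise disagree in sign on more than $\nu n$ training points.

Haussler's theorem [17] states that a $\nu$-separated family of sign vectors of VC dimension at most $d$, in normalized Hamming distance, has at most $e(d+1)(2e/\nu)^d$ members. Hence $|\mathcal V|\le M$. By maximality, some $v^*\in\mathcal V$ differs from the true labels on at most $\nu n$ training points.

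Call two examples equivalent if, for every $v\in\mathcal V$, their scores have the same sign and their absolute values lie in the same interval

$$\big[\tfrac\gamma2(1+\delta)^l,\ \tfrac\gamma2(1+\delta)^{l+1}\big),\qquad l=0,1,\dots.$$

The equivalence classes are determined by $h=O(M\delta^{-1}\ln(4/\gamma))$ hyperplanes, so there are at most $(h+1)^d$ of them.

Split each class into groups of exactly $k$ examples and discard the remainder. For a suitable $C$, we have $n\ge k(h+1)^d/\nu$. At most $\nu n$ examples are then discarded, and there are at least $n/(2k)\ge J$ groups.

Select $J$ groups uniformly without replacement, and denote their members by $x_{g,j}$. Give these members the weights

$$\omega_{g,j}=u^g(1+2^{-j}),\qquad u=\frac{\gamma2^{-k}}{14k},\qquad1\le g\le J,\quad1\le j\le k.$$

All other examples receive weight zero.

*Step 2: Ordering the label vectors.* For a sign vector $A$ on the selected examples, let $s_A$ be the corresponding vector in (21). Define

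$$S_g(A)=\sum_{j=1}^k(1+2^{-j})A_{g,j}.$$

Since $k$ is odd, the sign of $S_g(A)$ is the majority label of group $g$.

If $A$ and $B$ differ on group $g$, then $|S_g(A)-S_g(B)|\ge2^{1-k}$. Indeed, half of the difference is an integer plus a nonzero multiple of $2^{-k}$ whose absolute value is less than one.

Each $v\in\mathcal V$ has constant sign on each group. Call $A$ *consistent* if some $v\in\mathcal V$ has sign $\operatorname{sign}S_g(A)$ on every selected group $g$, and fix such a vector $v(A)$.

Order the real numbers by absolute value, breaking ties by sign. Order the consistent vectors lexicographically by $(S_1,\dots,S_J)$. We claim that

$$\langle v(A),s_B-s_A\rangle<0\quad\text{whenever }B\text{ precedes }A. \tag{22}$$

Let $g$ be the first group on which they differ, and put $a=\langle v(A),x_{g,1}\rangle$. Then $|a|\ge\gamma/2$, and $a$ has the sign of $S_g(A)$. Since $|S_g(B)|\le|S_g(A)|$ and the two values differ,

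$$a\big(S_g(B)-S_g(A)\big)\le-2^{1-k}|a|.$$

Every score of $v(A)$ in group $g$ is within $\delta|a|$ of $a$. Therefore

$$\sum_j(1+2^{-j})(B_{g,j}-A_{g,j})\langle v(A),x_{g,j}\rangle\le(-2^{1-k}+3k\delta)|a|\le-\tfrac\gamma22^{-k}.$$

For each later group, the corresponding sum has absolute value at most $3k$. Relative to the weight $u^g$, all later groups together contribute at most

$$\frac{3ku}{1-u}<\tfrac\gamma22^{-k}.$$

This proves (22). Lemma 6 now supplies a regularizer for which the unique minimizer is a positive multiple of $v(A)$ whenever the observed labels $A$ are consistent. The construction ranges over all possible $A$ and does not use the observed labels.

*Step 3: Bounding the error.* Each of the following events has probability at most $1/100$.

1) A selected group contains an example on which $v^*$ is wrong. The probability is at most $2k\nu J$.

2) In some selected group with a common true label, the majority observed label is wrong. By Hoeffding's inequality, the probability is at most $Je^{-k\tau_0^2/2}$.

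3) Some $v\in\mathcal V$ disagrees with $v^*$ on more than an $\varepsilon/4$ fraction of all groups but on no selected group. The probability is at most $Me^{-\varepsilon J/4}$.

4) Some halfspace has error exceeding its clean training error by more than $\varepsilon/2$. The VC uniform convergence theorem [20] gives the required bound when $C$ is large enough.

Outside these events, the observed labels $A$ are consistent, and $v(A)$ agrees with $v^*$ on every selected group. Its clean training error is at most $\varepsilon/4+2\nu\le\varepsilon/2$. Its error is therefore at most $\varepsilon$. □

Combining Theorems 4, 5, and 7 gives the following separation.

*Corollary 8:* Let $c=2$ and $d=3$. Fix $\rho\in(0,1/2)$ and a sufficiently small $\varepsilon>0$. As $\gamma\to0$, the best side-information program of Type A or B needs $\Theta(\gamma^{-2})$ examples in the worst case. A convex program of the weighted form (20) needs only $O(\ln^3(1/\gamma))$.

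## VI. Conclusion

For a fixed number of classes and noise rates bounded away from zero, we determined the sample size needed by the best side-information regularizer at small margins and errors. It is $\Theta(1/(\tau\gamma\varepsilon)^2)$ in every dimension $d\ge3(c-1)$, both for LNSI and for general convex programs on centered scores with a shared loss. No change to the graph, norms, or additional constraints of LNSI can improve this order. For two classes in fixed dimension, example weights reduce the dependence on the margin to a power of its logarithm.

The weighted construction is an existence result. Its constant is large, and its regularizer is built from exponentially many label vectors. We have not determined whether its logarithmic dependence is necessary or whether it extends to more than two classes.

## Appendix
## Proof of the Upper Bound

We use the sparsemax potential and loss [18],

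$$\varphi(t)=\max_p\Big[\langle p,t\rangle+\frac{1-\|p\|^2}2\Big],\qquad\psi(y,t)=\varphi(t)-t_y,$$

where $p$ ranges over the probability simplex. The loss $\psi$ is nonnegative and $\sqrt2$-Lipschitz.

If $t_y\ge t_j+1$ for all $j\ne y$, then $\psi(y,t)=0$. This is because $\langle p-e_y,t\rangle\le-(1-p_y)$ and $(1-\|p\|^2)/2\le1-p_y$. If $t_j\ge t_y$ for some $j\ne y$, then taking $p=(e_y+e_j)/2$ gives $\psi(y,t)\ge1/4$.

*Proof of Theorem 5:* Put $\delta=\tau\gamma^2\varepsilon/100$. Define

$$R(Z)=\frac{2\tau\delta}{n\sqrt c}\sum_i\varphi(x_i^\top Z/\delta)$$

on the compact set where $Z\mathbf 1=0$ and $\|Z\|_F\le\delta/\gamma$, and let $R=+\infty$ elsewhere. This set satisfies the box constraint, and a minimizer exists.

Write $Z=\delta W$. For $t\in H$, convexity of the norm and concavity of the square root give

$$0\le\|Y_y-\delta t\|-\sqrt c+\frac{2\delta t_y}{\sqrt c}\le\frac{\delta^2\|t\|^2}{2\sqrt c}.$$

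Let $\hat S(W)$ and $S(W)$ be the empirical and expected values of $\psi(y,x^\top W)$ with the true labels. Define

$$G=\frac1n\sum_ix_i(e_{\tilde y_i}-\pi_{y_i})^\top.$$

Up to an additive constant and the positive factor $2\delta/\sqrt c$, the objective equals

$$\tau\hat S(W)-\langle G,W\rangle+e(W),\qquad0\le e(W)\le\frac\delta{4\gamma^2}.$$

The centered target divided by $\gamma$ is feasible and has $\hat S=S=0$. Every minimizer therefore satisfies

$$\hat S(W)\le\frac{2\|G\|_F}{\tau\gamma}+\frac\varepsilon{400}.$$

The summands of $G$ are independent and centered, so $\mathbb E\|G\|_F\le1/\sqrt n$.

Maurer's vector contraction inequality [19] states that, for $\lambda$-Lipschitz functions $\psi_i$ and independent Rademacher signs,

$$\mathbb E\sup_f\sum_i\sigma_i\psi_i(f(x_i))\le\sqrt2\,\lambda\,\mathbb E\sup_f\sum_{i,j}\sigma_{ij}f_j(x_i).$$

Together with symmetrization, this gives

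$$\mathbb E\sup_W\big(S(W)-\hat S(W)\big)\le\frac{4\sqrt c}{\gamma\sqrt n},$$

where the supremum is over feasible $W$ and is nonnegative.

The error is at most $4S(W)$. It is thus at most $\varepsilon/100+4\zeta$ for every minimizer, where $\zeta$ is a nonnegative random variable with

$$\mathbb E\zeta\le\frac{6\sqrt c}{\tau\gamma\sqrt n}.$$

For the stated sample size, Markov's inequality gives $\Pr[4\zeta>0.99\varepsilon]<1/5$. □
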